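# When Kernel Monte Carlo Filtering Needs Resampling: An Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Monte Carlo filter returns its weights to a fixed set of training states after every observation, and for that reason it was proposed without resampling. We ask how long it can run in this way. For nonnegative regression weights and discrete or quantized observations, there is a sharp transition. If the entropy rate of the observations exceeds the entropy of the regression weights, the filter fails after logarithmically many steps, and we find the constant. If it is smaller, the filter lasts for a power of the sample size, and we find the exponent. Resampling makes the horizon almost exponential in both cases. For Sobolev kernels in any dimension, where weights are signed, we locate the onset of weight degeneracy up to a constant factor.

## 1 Introduction

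Kernel embeddings allow Bayesian inference when a conditional distribution is known only through examples. The kernel Monte Carlo filter (KMCF) of Kanagawa et al. (2014) applies this idea to state-space models. It samples from the transition model and learns the observation model from $n$ training pairs $(X_i,Z_i)$. Every posterior is represented by weights $w_t$ on the same states $X_i$. Its authors concluded that resampling is unnecessary, since the sample cannot disperse.

Their convergence theorem, however, assumes that $w_t^Tw_t$ is small, and their journal version adds resampling to keep it small (Kanagawa et al. 2016). This leaves a basic question: *when does returning to the training states replace resampling, and for how long?*

Two effects compete. Regression divides the weight of each sampled point among nearby training states, which flattens the weights. Conditioning retains only the states whose training observations match the test observation, which concentrates them. We show that the difference $D$ of two entropies decides the outcome. With $L$ training pairs per observation cell, the horizons are:

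| Regime | Number of accurate steps |
|---|---|
| $D>0$, no resampling | $(1+o(1))\,D^{-1}\log L$ |
| $D<0$, no resampling | $L^{\kappa+o(1)}$, with $\kappa$ given in Theorem 1 |
| Any $D$, with resampling | at least $\exp(n^{1-o(1)})$ |

For example, take the Laplacian kernel on an interval, a very small ridge, and a finite observation alphabet. The transition then occurs at an entropy rate of exactly half a nat per observation. The filter is consistent at each fixed time on both sides, so a fixed-time consistency theorem cannot detect the difference.

Section 2 discusses earlier work, and Sections 3 and 4 give the setting. Section 5 states the theorems, and Section 6 works out two examples. All proofs are in the supplementary materials.

## 2 Related Work

Kanagawa et al. (2014; 2016) bound the prediction error in terms of the squared weights, and the later paper also proves fixed-time consistency of the filter. Fukumizu, Song, and Gretton (2013) and Xu et al. (2022) give rates for one application of Kernel Bayes' rule. These results do not treat horizons that grow with $n$.

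The closest work on particle methods concerns limited interaction between particles (Whiteley, Lee, and Heine 2016). Sen and Thiery (2019) prove stability under a sufficient spectral-gap condition, using a recursion for the squared weights. Our Theorem 2(i) uses a recursion of that kind. Theorem 1 also covers stable regimes in which second moments do not contract, and it has a matching converse. Gerber (2025) studies the maximal error over time, as we do. In a linear Gaussian example, he shows that a bootstrap filter needs order $\log T$ particles for $T$ steps.

Several of our ideas come from probability theory. Entropy criteria are classical for cascades and branching random walks (Kahane and Peyrière 1976; Biggins 1977). Exponents defined by roots of moment functions appear in Kesten (1973). Fractional moments and accumulated squared weights are standard for directed polymers (Comets, Shiga, and Yoshida 2003). We give direct proofs because the paths of KMCF merge, its training data are reused, and its observations are dependent. Lemma 3 uses the exponential conjugation of Combes and Thomas (1973).

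## 3 Kernel Embedding of Distributions

Let $\mathcal X$ be a compact metric space. Fix a continuous kernel $k$ whose reproducing kernel Hilbert space (RKHS) $\mathcal H$ contains the constants and is dense in $C(\mathcal X)$. For a finite signed measure $\xi$, write

$$\|\xi\|:=\Big\|\int k(\cdot,x)\,\xi(dx)\Big\|_{\mathcal H}=\sup_{\|f\|_{\mathcal H}\le1}\Big|\int f\,d\xi\Big|.$$

The unit ball of $\mathcal H$ is compact in $C(\mathcal X)$, and this norm metrizes weak convergence of sub-probability measures. We use it to measure errors. In Theorem 2 and Corollary 1, $k$ is the state kernel of the filter itself.

## 4 Kernel Monte Carlo Filter

**Model.** The observation space $\mathcal Z$ is also compact and metric. Densities refer to a nonatomic probability measure $\mu$ on $\mathcal X$ and a probability measure $\nu$ on $\mathcal Z$. We denote the transition density by $a(x,y)$, the observation density by $g(x,z)$, and the initial density by $p_{\rm init}$. The training pairs are i.i.d. with density $q(x)g(x,z)$ and independent of the test run. We assume that $a,g,p_{\rm init},q$ are continuous and strictly positive.

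Our statements hold for almost every training sequence, and $\mathbf P,\mathbf E$ are conditional on that sequence. Let $\pi_t$ be the law of $x_t$ given $z_{1:t}$, and let $\pi$ be the invariant state distribution. The entropy rate of the observations relative to $\nu$ is

$$\bar H:=-\lim_{t\to\infty}t^{-1}\mathbf E\log p(z_{1:t}).$$

**Algorithm.** Let $G_X,G_Z$ be the training Gram matrices of kernels $k_{\mathcal X},k_{\mathcal Z}$. Let $\mathbf k_X(y),\mathbf k_Z(z)$ be the vectors of kernel values at the training points. The *regression weights* are

$$\beta(y):=(G_X+n\varepsilon_nI)^{-1}\mathbf k_X(y).$$

Algorithm 1 of Kanagawa et al. (2014) starts from $w_{0,j}=1/n$. At time $t$ it draws $X_{t,j}\sim a(X_j,\cdot)$ independently and computes

$$\Lambda_i=\sum_jw_{t-1,j}\,\beta_i(X_{t,j}),\qquad w_t=\Lambda G_Z\big((\Lambda G_Z)^2+\delta_nI\big)^{-1}\Lambda\mathbf k_Z(z_t),\tag{1}$$

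where $\Lambda=\mathrm{diag}(\Lambda_i)$. Throughout, $a(x,\cdot)$ is read as $p_{\rm init}$ in the step $t=1$.

**Horizon.** Put

$$\hat\pi_t:=\sum_iw_{t,i}\delta_{X_i},\qquad e_t:=\|\hat\pi_t-\pi_t\|,\qquad v_t:=w_t^Tw_t.$$

The filter is *accurate up to* $T_n$ if $\max_{1\le t\le T_n}e_t\to0$ in probability. It *fails by* $T_n$ if $\mathbf P(\max_{1\le t\le T_n}e_t\le\eta_n)\to0$ for every sequence $\eta_n\to0$.

## 5 Theoretical Analysis

### Nonnegative Weights

We use three conditions, which are verified for concrete kernels in Section 6.

**(A0)** The space $\mathcal Z$ is partitioned into $M=M_n$ cells of measure $1/M$, whose maximal diameter tends to zero. The kernel $k_{\mathcal Z}$ is the indicator that its arguments share a cell. Moreover $M^2\delta_n\to0$, and $L:=n/M\ge n^c$ for some $c>0$.

A finite alphabet with the delta kernel is a special case. Define $b_i(y,z):=M\beta_i(y)k_{\mathcal Z}(Z_i,z)$.

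**(A1)** For large $n$ we have $b_i\ge0$ and, uniformly in $i,y,z$,

$$\sum_ib_i(y,z)\le n^{o(1)},\qquad\int b_i(\cdot,z)\,d\mu\le\frac{n^{o(1)}}L,\qquad\int\Big(\sum_ib_i(\cdot,z)\Big)^2d\mu\le C.$$

**(A2)** For each $\alpha>0$ and $f\in C(\mathcal X^2)$, uniformly in $z$,

$$\int\sum_ib_i(y,z)^\alpha f(y,X_i)\,\mu(dy)\longrightarrow\int\rho_\alpha(y)g(y,z)f(y,y)\,\mu(dy).$$

Here $\rho_\alpha(y)>0$ is log-convex in $\alpha$, $\rho_1=1$, and both $\rho$ and $\partial_\alpha\rho$ are jointly continuous.

Write $\dot\rho:=\partial_\alpha\rho_\alpha|_{\alpha=1}$, and define

$$D:=\bar H+\int\dot\rho\,d\pi,\qquad\Phi(\alpha):=\lim_{t\to\infty}\frac1t\log\mathbf E\Big[p(z_{1:t})^{1-\alpha}\prod_{j=1}^t\rho_\alpha(x_j)\Big].$$

Lemma 1 shows that $\Phi$ exists and is convex, with $\Phi(1)=0$ and $\Phi'(1)=D$.

**Theorem 1.** *Assume (A0)–(A2), and let $0<\gamma<1$.*

*(i) If $D>0$, the filter is accurate up to $(1-\gamma)D^{-1}\log L$ and fails by $(1+\gamma)D^{-1}\log L$.*

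*(ii) If $D<0$, let $\kappa:=\sup\{s>0:\Phi(1+s)<0\}\in(0,\infty]$. The filter is accurate up to $L^s$ for every $0<s<\kappa$ and fails by $L^s$ for every $s>\kappa$.*

*(iii) Suppose each prediction starts from $n$ equally weighted points, drawn independently from the normalized $\hat\pi_{t-1}$. This filter is accurate up to $\exp(n^{1-\gamma})$, whatever the value of $D$.*

To interpret the threshold, write

$$D=\big(\bar H+\log M\big)-\Big(\log M-\int\dot\rho\,d\pi\Big).$$

The first term represents the entropy rate of the quantized observations. The second represents the entropy $-\sum_i\beta_i(x)\log\beta_i(x)$, averaged over $x\sim\pi$. Regression can therefore replace resampling for a polynomial time when it spreads the weights faster than the observations concentrate them.

### Signed Weights

We next consider continuous observations and fixed characteristic kernels. Let $\mathcal X=\mathbb T^d$ and $\mathcal Z=\mathbb T^{d'}$ be tori with Lebesgue measure, and let all the densities be smooth. Let $k_{\mathcal X}$ be the Sobolev kernel of integer order $s>d/2$, with squared norm $\int(|f|^2+|\nabla^sf|^2)$. Let $k_{\mathcal Z}$ be the analogous kernel of order $s'>d'/2$. The two regressions have effective dimensions of order

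$$N:=\varepsilon_n^{-d/(2s)},\qquad M:=\delta_n^{-d'/(4s')}.$$

Again put $L:=n/M$.

**Theorem 2.** *Suppose $N,M\ge n^c$ for some $c>0$, and $n/(NM)\to m\in(0,\infty)$. The filter is accurate up to every fixed time. There are also constants $0<m_0<m_1<\infty$, depending only on the densities and kernels, with the following properties.*

*(i) If $m>m_1$ and $T_n\le L^{1-\gamma}$ for some $\gamma>0$, the filter is accurate up to $T_n$, and $\max_{t\le T_n}v_t=O_p(T_n/L)$.*

*(ii) If $m<m_0$, then $\max_{t\le\log n}v_t>(\log n)^{-8}$ with probability tending to one.*

Thus a fixed number of updates succeeds for every $m$, while a long run depends on how $n$ compares with the *product* of the effective dimensions. In case (ii), every polynomial bound on $w_t^Tw_t$ breaks down within $\log n$ steps. Such a bound is a hypothesis of Theorem 1 of Kanagawa et al. (2014).

## 6 Examples

**Laplacian Kernel.** Let $\mathcal X=[0,1]$ and $k_{\mathcal X}(x,y)=e^{-|x-y|/\sigma}$. Let $\mathcal Z$ be an alphabet of $M\ge2$ letters with the delta kernel, and take $\mu,\nu$ uniform. Both kernels are bounded and characteristic. Denote the Shannon entropy rate of the observations by $H_1$, and their Rényi entropy rates by

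$$H_r:=\lim_{t\to\infty}\frac1{(1-r)t}\log\sum_{z_{1:t}}\mathbf P(z_{1:t})^r.$$

**Corollary 1.** *Let $\varepsilon_n\le n^{-6}$ and $\delta_n\to0$. Then Theorem 1 applies with*

$$D=H_1-\tfrac12,\qquad\Phi(1+s)=sH_{1-s}-\log(1+s/2).$$

*If $H_1>1/2$, the horizon is $(1+o(1))\log n/(H_1-\frac12)$. If $H_1<1/2$, it is $n^{\kappa+o(1)}$, where $\kappa$ is the unique solution in $(0,1)$ of*

$$\kappa H_{1-\kappa}=\log(1+\kappa/2).$$

Neither the threshold nor the exponent depends on $\sigma$ or $q$. Since $\kappa<1$, this filter always fails before the test sequence is as long as the training sample.

**Partition Kernels.** Assume (A0). Partition $\mathcal X$ into $N$ cells of measure $1/N$ with maximal diameter tending to zero, and let $k_{\mathcal X}$ be the indicator of sharing a cell.

**Corollary 2.** *Suppose $N,M\ge n^c$, $N\varepsilon_n\to0$ and $n/(NM)\to m\in(0,\infty)$. Then Theorem 1 applies with $\rho_\alpha=(mq)^{1-\alpha}$ and $D=\log(m_c/m)$, where*

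$$m_c=\exp\Big(\bar H-\int\log q\,d\pi\Big).$$

Hence $m_c$ is the exact critical number of training pairs per product cell. By Gibbs' inequality, it is smallest when the training states follow the invariant distribution.

## 7 Conclusions

Returning the weights to the training states replaces resampling only on one side of an entropy threshold. Under (A0)–(A2), we determined the horizon on both sides.

For signed weights our result is less sharp. It leaves a constant-factor gap, and below the gap it proves weight degeneracy rather than nonvanishing error. The critical case $D=0$, Gaussian kernels, control inputs and noncompact models are not covered.

## Supplementary Materials

### A Preliminaries

Let $\mathcal P$ be the compact space of probability measures on $\mathcal X$. Define

$$Q_z(x,dy)=a(x,y)g(y,z)\mu(dy),\qquad\ell(\xi,z)=\xi Q_z(\mathcal X),\qquad F(\xi,z)=\frac{\xi Q_z}{\ell(\xi,z)}.$$

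With $\pi_0=\hat\pi_0$, we have $\pi_t=F(\pi_{t-1},z_t)$. The number $\ell_t:=\ell(\pi_{t-1},z_t)$ lies between $\min g$ and $\max g$.

Let $\mathcal F_t$ be generated by the observations and sampled points up to time $t$. Given $\mathcal F_{t-1}$, the observation $z_t$ has density $\ell(\pi_{t-1},\cdot)$. We write $\mathbf E',\mathbf P'$ for conditioning on $(\mathcal F_{t-1},z_t)$. All $o(1)$ terms are uniform in time and in the observations.

We use three published facts.

- **Concentration** (Pinelis 1994). Let $Y_j$ be independent centered Hilbert-valued variables with $\|Y_j\|\le c_j$. Then $\mathbf P(\|\sum Y_j\|\ge r)\le2e^{-r^2/(2B)}$, both for $B=\sum c_j^2$ (Hoeffding) and for $B=\sum\mathbf E\|Y_j\|^2+r\max_jc_j/3$ (Bernstein).
- **Lower tails** (Maurer 2003). A sum $U$ of independent $Y_j\ge0$ satisfies $\mathbf P(U\le\mathbf EU-r)\le\exp(-r^2/(2\sum\mathbf EY_j^2))$.
- **Forgetting** (Del Moral and Guionnet 2001). Since $a$ is bounded above and below, two exact filters that process the same $J$ observations differ by at most $C\vartheta^J$ in total variation. The constants $C$ and $\vartheta<1$ do not depend on the initial laws or the observations.

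For a sum $U$ of bounded independent $Y_j\ge0$, and for $\alpha>1$ and $\theta>0$, we also have

$$\mathbf EU^\alpha\le(1+\theta)\sum_j\mathbf EY_j^\alpha+C_{\alpha,\theta}(\mathbf EU)^\alpha.\tag{2}$$

To see this, write $U^\alpha=\sum_jY_j(Y_j+(U-Y_j))^{\alpha-1}$. For any $\theta'>0$, independence gives

$$\mathbf EU^\alpha\le(1+\theta')\sum_j\mathbf EY_j^\alpha+C\,\mathbf EU\,\mathbf EU^{\alpha-1}.$$

By the inequalities of Jensen and Young, the last term is at most $\theta'\mathbf EU^\alpha+C'(\mathbf EU)^\alpha$. Taking $\theta'$ small proves (2).

Define a positive operator on $C(\mathcal X\times\mathcal P)$ by

$$\mathcal L_\alpha f(x,\xi)=\int\ell(\xi,z)^{1-\alpha}\int\rho_\alpha(y)f\big(y,F(\xi,z)\big)\,Q_z(x,dy)\,\nu(dz).$$

**Lemma 1.** *The function $\Phi$ is finite and convex, with $\Phi(1)=0$ and $\Phi'(1)=D$. If $\lambda>e^{\Phi(\alpha)}$, some continuous $f\ge1$ satisfies $\mathcal L_\alpha f\le\lambda f$. If $0<\lambda<e^{\Phi(\alpha)}$, some continuous $f\ge1$ satisfies $\mathcal L_\alpha f\ge\lambda f$.*

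*Proof.* Iteration gives

$$\mathcal L_\alpha^J1(x,\xi)=\mathbf E_x\Big[p_\xi(z_{1:J})^{1-\alpha}\prod_{j\le J}\rho_\alpha(x_j)\Big],$$

where the subscripts specify the law of $x_0$. Changing that law, or starting from $p_{\rm init}$, changes the density of $x_1$ by a bounded factor. Hence the supremum and infimum of $\mathcal L_\alpha^J1$, and the expectation defining $\Phi$, agree up to factors independent of $J$. The supremum is submultiplicative and the infimum is supermultiplicative. Thus $\Phi$ exists, and

$$J^{-1}\log\inf\mathcal L_\alpha^J1\le\Phi(\alpha)\le J^{-1}\log\sup\mathcal L_\alpha^J1.\tag{3}$$

Convexity follows from Hölder's inequality. For fixed $J$, uniformly in $(x,\xi)$,

$$\mathcal L_\alpha^J1=1+(\alpha-1)\mathbf E_x\Sigma_J+o(\alpha-1),\qquad\Sigma_J=\sum_{j\le J}\dot\rho(x_j)-\log p_\xi(z_{1:J}).$$

The log-density is additive over consecutive blocks up to a bounded error. The subadditive ergodic theorem therefore gives $\Sigma_J/J\to D$ in $L^1$ under the stationary law. By the density comparison, $\mathbf E_x\Sigma_J/J\to D$ uniformly in $(x,\xi)$. Now (3) gives $\Phi(1)=0$ and $\Phi'(1)=D$.

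Finally, $f=\sum_{j=0}^{J-1}\lambda^{-j}\mathcal L_\alpha^j1$ satisfies $\mathcal L_\alpha f=\lambda(f-1+\lambda^{-J}\mathcal L_\alpha^J1)$. Taking $J$ large gives both remaining assertions. ∎

**Lemma 2.** *Let $\eta_n\to0$. If $\xi_0,\dots,\xi_T\in\mathcal P$ satisfy $\|\xi_t-F(\xi_{t-1},z_t)\|\le\eta_n$ for $1\le t\le T$, then $\max_{1\le t\le T}\|\xi_t-\pi_t\|=o(1)$, uniformly in $T$.*

*Proof.* Fix $J$. Since $F$ is uniformly continuous, $\xi_t$ is within $o(1)$ of the exact filter started from $\xi_{\max(t-J,0)}$. That filter is within $C\vartheta^J$ of $\pi_t$, and equals it if $t\le J$. Let $J\to\infty$. ∎

### B Proof of Theorem 1

Put

$$\tilde w_{t,i}=\sum_jw_{t-1,j}b_i(X_{t,j},z_t),\qquad S_t=\sum_i\tilde w_{t,i},\qquad\tilde\pi_t=\sum_i\tilde w_{t,i}\delta_{X_i}.$$

By (A0), $\Lambda\mathbf k_Z(z_t)=\tilde w_t/M$ and $\Lambda G_Z\tilde w_t=(S_t/M)\tilde w_t$. Thus (1) becomes

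$$w_t=\frac{S_t}{S_t^2+M^2\delta_n}\,\tilde w_t.\tag{4}$$

In particular, $\hat\pi_t$ is a sub-probability measure. By Chernoff's bound, every cell eventually contains at most $CL$ training observations. So $w_t$ and $\tilde w_t$ have at most $CL$ nonzero entries for $t\ge1$.

For $\alpha>0$ and continuous $f\ge1$, define

$$V_t=\sum_iw_{t,i}^\alpha f(X_i,\pi_t),\qquad R_t=\ell_t^{-\alpha}\sum_jw_{t-1,j}^\alpha\sum_ib_i(X_{t,j},z_t)^\alpha f(X_i,\pi_t).$$

The functionals in (A2) are positive and have bounded mass, so they converge uniformly over compact sets of test functions. Integrating first over the sampled points and then over $z_t$ gives, for $t\ge2$,

$$\mathbf E[R_t\mid\mathcal F_{t-1}]=\sum_jw_{t-1,j}^\alpha\big(\mathcal L_\alpha f(X_j,\pi_{t-1})+o(1)\big).\tag{5}$$

Similarly, $\mathbf ER_1\le Cn^{1-\alpha}$.

**Step 1: small weights give accuracy.** By (A2) with $\alpha=1$,

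$$\|\mathbf E'\tilde\pi_t-\hat\pi_{t-1}Q_{z_t}\|\le\eta_n^0$$

for some $\eta_n^0\to0$. Call step $t$ *good* if $\|\tilde\pi_t-\hat\pi_{t-1}Q_{z_t}\|\le\eta_n^0+1/\log n$. The $j$th sampled point contributes a term of norm at most $n^{o(1)}w_{t-1,j}$ to $\tilde\pi_t$. Hoeffding's inequality gives

$$\mathbf P'(\text{step }t\text{ is not good})\le2\exp(-n^{-o(1)}/v_{t-1}).\tag{6}$$

Let $\Omega_t$ be the event that steps $1,\dots,t$ are good. Suppose $\hat\pi_{t-1}$ has mass at least $1/2$ and step $t$ is good. Then $S_t\ge(\min g)/3$, so $\hat\pi_t$ has mass $1-o(1)$ by (4). Its normalization is within $o(1)$ of $F(\hat\pi_{t-1},z_t)$. Since $F$ is invariant under scaling of its first argument, induction and Lemma 2 give

$$\max_{1\le j\le t}e_j=o(1),\qquad S_t=(1+o(1))\ell_t\qquad\text{on }\Omega_t.\tag{7}$$

With resampling, the same argument applies with $\hat\pi_{t-1}$ normalized. The sampled points are then conditionally i.i.d. with weights $1/n$, so the bound in (6) becomes $2\exp(-n^{1-o(1)})$. A union bound proves (iii).

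**Step 2: lower bounds on the horizon.** Fix $\alpha>1$ and $\lambda>e^{\Phi(\alpha)}$. Take $f$ from Lemma 1 for a slightly smaller value of $\lambda$. On $\Omega_t$, we have $w_{t,i}\le(1+o(1))\tilde w_{t,i}/\ell_t$. By (A1),

$$\sum_i(\mathbf E'\tilde w_{t,i})^\alpha\le L^{1-\alpha+o(1)}.$$

Apply (2) with small $\theta$ to each $\tilde w_{t,i}$, and then use (5). For $t\ge2$, this gives

$$\mathbf E[V_t;\Omega_t]\le\lambda\,\mathbf E[V_{t-1};\Omega_{t-1}]+L^{1-\alpha+o(1)}.$$

Likewise $\mathbf E[V_1;\Omega_1]\le L^{1-\alpha+o(1)}$.

Note that $v_t\le\max_iw_{t,i}\le V_t^{1/\alpha}$. Fix a small $\theta>0$ and consider the first step $t$ that is not good. If $v_{t-1}>L^{-\theta}$ we use Markov's inequality, and otherwise we use (6). We obtain

$$\mathbf P(\Omega_T^c)\le T\,L^{1-\alpha+\alpha\theta+o(1)}\sum_{t=0}^{T-1}\lambda^t+2Te^{-L^{\theta/2}}.\tag{8}$$

In case (ii), let $T=L^s$ with $s<\kappa$. Choose $\alpha\in(1+s,1+\kappa)$, then $\lambda<1$, and then $\theta$ small.

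In case (i), let $T=(1-\gamma)D^{-1}\log L$. Since $\Phi'(1)=D$, we can choose $\alpha$ near $1$ and $\lambda$ so that $(1-\gamma)\log\lambda<(\alpha-1)D$. Then take $\theta$ small.

In both cases (8) tends to zero, and (7) proves accuracy.

**Step 3: growth before failure.** Fix $\eta_n\to0$ and let $\tau=\inf\{t\ge1:e_t>\eta_n\}$. For $1\le t<\tau$, the mass of $\hat\pi_t$ is $1-o(1)$, and

$$v_t\le\max_iw_{t,i}=o(1).$$

Otherwise, compactness would give a common weak limit of estimates and posteriors that has an atom. This is impossible because $\pi_t\le C\mu$.

For $t\ge2$, on $\{\tau\ge t\}$, conditions (A1) and (A2) now give

$$\mathbf E'S_t=\ell_t+o(1),\qquad\mathrm{Var}'(S_t)\le Cv_{t-1}=o(1).\tag{9}$$

Fix $\alpha>1$ with $\Phi(\alpha)>0$. Choose $1<\lambda<\lambda'<e^{\Phi(\alpha)}$ and $f$ with $\mathcal L_\alpha f\ge\lambda'f$. For small fixed $\theta$, the event $A=\{|S_t/\ell_t-1|>\theta\}$ has $\mathbf P'(A)=o(1)$ by (9). By (4) and superadditivity of $x^\alpha$,

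$$V_t\ge(1+2\theta)^{-\alpha}R_t1_{A^c}.$$

For each $j$, abbreviate $b_i=b_i(X_{t,j},z_t)$. Two applications of Cauchy–Schwarz give

$$\mathbf E'\Big[1_A\sum_ib_i^\alpha\Big]\le\Big(\mathbf E'\sum_ib_i^{2\alpha-1}\Big)^{1/2}\Big(\mathbf E'\big(\textstyle\sum_ib_i\big)^2\Big)^{1/4}\mathbf P'(A)^{1/4}=o(1).$$

Together with (5), this yields $\mathbf E[V_t\mid\mathcal F_{t-1}]\ge\lambda V_{t-1}$ on $\{\tau\ge t\}$. But $V_t\le\max f$ always. Summing the increments up to $T\wedge\tau$ and letting $T\to\infty$ gives

$$\mathbf E\sum_{1\le t<\tau}\sum_iw_{t,i}^\alpha\le\frac{\max f}{\lambda-1}.\tag{10}$$

Each inner sum is at least $cL^{1-\alpha}$ by Hölder's inequality. Hence $\mathbf E\tau\le CL^{\alpha-1}$.

In case (ii) with $\kappa<\infty$, convexity gives $\Phi(\alpha)>0$ for all $\alpha>1+\kappa$. Markov's inequality then proves failure by $L^s$ for every $s>\kappa$.

**Step 4: failure in logarithmic time.** Let $D>0$. Then $\Phi(2)>0$, so (10) gives $\mathbf E\sum_{1\le t<\tau}v_t\le C$.

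Fix a small $\theta>0$, and say that step $t\ge2$ *drops* if $S_t<(1-\theta)\ell_t$. On $\{\tau\ge t\}$, the lower-tail inequality, (A1) and (9) bound the conditional probability of a drop by

$$e^{-c/v_{t-1}}=o(1)\,v_{t-1}.$$

The probability of any drop up to time $\tau$ is therefore $o(1)$.

Fix $0<\alpha<1$ and $\lambda>e^{\Phi(\alpha)}$, and take $f$ from Lemma 1 for a slightly smaller value of $\lambda$. If step $t$ does not drop, subadditivity of $x^\alpha$ gives $V_t\le(1-\theta)^{-\alpha}R_t$. Also $V_1\le CL^{1-\alpha}$. For $\theta$ small enough, iterating (5) gives

$$\mathbf E[V_T;\ \text{no drop up to }T]\le CL^{1-\alpha}\lambda^T.$$

On $\{\tau>T\}$ we have $V_T\ge\sum_iw_{T,i}\ge1/2$. Consequently

$$\mathbf P(\tau>T)\le o(1)+CL^{1-\alpha}\lambda^T.$$

Since $\Phi'(1)=D$, we can choose $\alpha$ near $1$ and $\lambda$ so that $(1+\gamma)\log\lambda<-(1-\alpha)D$. The bound then tends to zero at $T=(1+\gamma)D^{-1}\log L$. ∎

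### C Proofs of the Corollaries

The estimates on the training data below hold almost surely for large $n$, by the Borel–Cantelli lemma. Separability reduces statements about all continuous test functions to countably many.

**Corollary 1.** Every gap between consecutive training states has length between $n^{-4}$ and $C\log n/n$. The upper bound also holds for the two end intervals.

The kernel is the covariance of an Ornstein–Uhlenbeck process. By the Markov property, $\beta^0(y):=G_X^{-1}\mathbf k_X(y)$ is supported on the neighbors of $y$. Inside a gap of length $\Delta$, the neighbor at distance $r$ has coefficient

$$\frac{\sinh((\Delta-r)/\sigma)}{\sinh(\Delta/\sigma)}=(1+o(1))(1-r/\Delta).$$

In the end intervals there is a single coefficient, which lies in $(0,1]$.

In sorted order, $G_X^{-1}$ is tridiagonal, with nonpositive off-diagonal entries and all entries $O(n^4)$. We have $\beta=(I+n\varepsilon_nG_X^{-1})^{-1}\beta^0$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\beta\ge0$.

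The tridiagonal matrix $n\varepsilon_nG_X^{-1}$ has entries $O(1/n)$. The Neumann series therefore gives $\sum_i|\beta_i-\beta_i^0|^\alpha=O(n^{-\alpha})$ for each $\alpha>0$. This proves (A1) and lets us use $\beta^0$ in (A2).

Let $\Delta_i^\pm$ be the gaps adjacent to $X_i$. The left side of (A2) equals

$$\frac{M^\alpha}{\alpha+1}\sum_i(\Delta_i^-+\Delta_i^+)\,1\{Z_i=z\}f(X_i,X_i)+o(1).$$

Given the states, the indicators are independent with means $g(X_i,z)/M$. Hoeffding's inequality and convergence of Riemann sums give (A2) with $\rho_\alpha=2M^{\alpha-1}/(\alpha+1)$.

Substituting $p(z_{1:t})=M^t\mathbf P(z_{1:t})$ gives the formulas for $D$ and $\Phi$. Finally, $\Phi(2)=\log(2M/3)>0$. When $D<0$, convexity therefore gives a unique root $\kappa\in(0,1)$. ∎

**Corollary 2.** Bernstein's inequality gives three uniform estimates:

- The cell of $y$ contains $(1+o(1))nq(y)/N$ training states.
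- Each product cell $A\times B$ contains $n_{AB}\le\log^2n$ training pairs.
- For continuous $f$, we have $N^{-1}\sum_if(X_i)k_{\mathcal Z}(Z_i,z)\to m\int fq\,g(\cdot,z)\,d\mu$.

If the cell of $y$ contains $n_A$ states, each of them has $\beta_i(y)=1/(n_A+n\varepsilon_n)$. Thus $b_i(y,z)=(1+o(1))/(mq(y))$ when $(X_i,Z_i)$ shares a product cell with $(y,z)$, and $b_i(y,z)=0$ otherwise. This gives (A2) with $\rho_\alpha=(mq)^{1-\alpha}$, and the first two bounds in (A1).

For the last bound, we need $N^{-1}\sum_An_{AB}^2\le C$ for every $B$. The summands have bounded means. Hoeffding's inequality remains valid for increasing functions of distinct multinomial counts (Dubhashi and Ranjan 1998). Applied to $\min(n_{AB},\log^2n)^2$, it bounds the exceptional probability for each $B$ by $\exp(-2N/\log^8n)$. ∎

### D Proof of Theorem 2

On $\mathbb T^d$, define

$$\|\psi\|_h^2=h^{-d}\sum_{j=0}^sh^{2j}\|\nabla^j\psi\|_{L^2}^2.$$

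This is the usual Sobolev norm after dilation by $1/h$. Hence $\|\psi\|_\infty\le C\|\psi\|_h$ and $\|u\psi\|_h\le C\|u\|_h\|\psi\|_h$, uniformly in $h\le1$. For a signed measure $\zeta$, let

$$[\zeta]_h=\sup\Big\{h^{-d}\Big|\int\psi\,d\zeta\Big|:\ \|\psi\|_h\le1,\ \mathrm{diam}\,\mathrm{supp}\,\psi\le h\Big\}.$$

We identify densities with measures. For the Sobolev kernel $k$, put $C_\zeta=\int k(\cdot,x)\otimes k(\cdot,x)\,\zeta(dx)$.

**Lemma 3.** *Let $\varphi,\varphi'$ be real functions that are bounded by $K$ and $K$-Lipschitz, with $\varphi\ge1/K$. Suppose $[\zeta-\varphi]_h\le\eta$ and $[\zeta'-\varphi']_h\le\eta$, and let $\omega\in\{1,\mathrm i\}$. If $h$ and $\eta$ are small enough, then $u=(C_\zeta+\omega h^{2s})^{-1}k(\cdot,z)$ satisfies*

$$|u(x)|\le Ch^{-d}e^{-c|x-z|/h},\qquad\Big|\int u\,d\zeta'-\frac{\varphi'(z)}{\varphi(z)}\Big|\le C(\eta+h).$$

*All constants depend only on $K,s,d$.*

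*Proof.* The function $u$ solves $\mathcal E(u,\psi)=h^{-d}\overline{\psi(z)}$ for all $\psi$, where

$$\mathcal E(u,\psi)=h^{-d}\int u\bar\psi\,d\zeta+\omega h^{2s-d}\langle u,\psi\rangle_{\mathcal H}.$$

Choose smooth $\chi_l$ with $\sum_l\chi_l^2=1$, supports of diameter at most $h$, bounded overlap, and $\nabla^j\chi_l=O(h^{-j})$. For any $u,\psi$,

$$h^{-d}\Big|\int u\bar\psi\,d(\zeta-\varphi)\Big|\le C\eta\sum_l\|\chi_lu\|_h\|\chi_l\psi\|_h\le C\eta\|u\|_h\|\psi\|_h.$$

For $A,B\ge0$ we have $|A+\omega B|\ge(A+B)/\sqrt2$. Interpolating the intermediate derivatives therefore gives $|\mathcal E(\psi,\psi)|\ge c_0\|\psi\|_h^2$ for small $\eta$. In particular, the inverse exists.

Let $\varrho$ be a mollification of $|\cdot-z|/h$ at scale $h$, so that $\nabla^j\varrho=O(h^{-j})$ for $j\ge1$. Put $\psi=e^{c\varrho}u$. Conjugation leaves the integral against $\zeta$ unchanged, and Leibniz's rule gives

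$$h^{-d}e^{c\varrho(z)}\overline{\psi(z)}=\mathcal E(e^{-c\varrho}\psi,e^{c\varrho}\psi)=\mathcal E(\psi,\psi)+O(c)\|\psi\|_h^2.$$

For small fixed $c$, it follows that $\|\psi\|_h\le Ch^{-d}$. This proves the pointwise bound, and also $\sum_l\|\chi_l^2u\|_h\le Ch^{-d}$. Therefore

$$\int u\,d\zeta'=\int u\varphi'+O(\eta)=\varphi'(z)\int u+O(\eta+h).$$

The same identity holds for $(\zeta,\varphi)$. Testing the equation against $1$ gives $\int u\,d\zeta=1+O(h^{2s})$, which proves the second bound. ∎

Put $h=\varepsilon_n^{1/(2s)}$ and $h'=\delta_n^{1/(4s')}$, so that $N=h^{-d}$ and $M=(h')^{-d'}$. Constants below are independent of $m$ unless marked otherwise.

**Step 1: the training data.** For a cube $I$, the expression $\sup_{\|\psi\|_h\le1}|\int_I\psi\,d\zeta|$ is a Hilbert seminorm in which point masses are uniformly bounded. The quantity $[\zeta]_h$ is at most $h^{-d}$ times the maximum of these seminorms over $O(h^{-d})$ cubes of side $3h$. Bernstein's inequality and a union bound give, almost surely,

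$$\Big[\frac1n\sum_i\delta_{X_i}-q\Big]_h\to0,\qquad\Big[\frac1n\sum_if(X_i)\delta_{Z_i}-\int f(x)q(x)g(x,\cdot)\,dx\Big]_{h'}\to0\tag{11}$$

for continuous $f$. Likewise, each observation cube of side $3h'$ contains at most $CL$ training observations. Each product of such a cube with a state cube of side $3h$ contains at most $\log^2n$ pairs. The first count makes (11) uniform over compact sets of $f$.

We have $n\beta_i=(C_\zeta+\varepsilon_n)^{-1}k_{\mathcal X}(\cdot,X_i)$ with $\zeta=n^{-1}\sum_j\delta_{X_j}$. Lemma 3 yields

$$|\beta_i(y)|\le C\frac Nne^{-c|y-X_i|/h},\qquad n\int\beta_i\,r=\frac{r(X_i)}{q(X_i)}+o(1),\tag{12}$$

uniformly in $i$ and over bounded sets of $r\in C^1$.

**Step 2: good steps.** At time $t$, for $\|f\|_{\mathcal H}\le1$, define

$$\zeta_f=\sum_i\Lambda_if(X_i)\delta_{Z_i},\qquad r=\sum_jw_{t-1,j}a(X_j,\cdot),\qquad\varphi_f(z)=\int f\,r\,g(\cdot,z).$$

The constant function $1$ has norm one. Since $x/(x^2+\delta_n)=\mathrm{Re}\,(x+\mathrm i\sqrt{\delta_n})^{-1}$, formula (1) can be written as

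$$w_{t,i}=\Lambda_i\,\mathrm{Re}\,u(Z_i),\qquad u=(C_{\zeta_1}+\mathrm i\sqrt{\delta_n})^{-1}k_{\mathcal Z}(\cdot,z_t).$$

Suppose $\hat\pi_{t-1}$ is within a sufficiently small fixed distance of $\mathcal P$. The map $y\mapsto a(\cdot,y)$ is smooth into $\mathcal H$. Hence $r$ is bounded in $C^1$ and bounded below by a positive constant, even though the weights are signed. The functions $fr/q$ range over a relatively compact subset of $C(\mathcal X)$. By (11) and (12),

$$\sup_f[\mathbf E'\zeta_f-\varphi_f]_{h'}\le\eta_n^0$$

for some $\eta_n^0\to0$.

Call the step *good* if $\sup_f[\zeta_f-\varphi_f]_{h'}\le\eta_n^0+1/\log n$, and define $\Omega_t$ as before. At a good step, Lemma 3 with $\zeta'=\zeta_f$ gives

$$\|\hat\pi_t-F(\hat\pi_{t-1},z_t)\|=o(1),\qquad|w_{t,i}|\le CM|\Lambda_i|e^{-c|Z_i-z_t|/h'}.\tag{13}$$

Since $r>0$, the measure $\xi_t:=F(\hat\pi_{t-1},z_t)$ belongs to $\mathcal P$. Our supposition thus persists by induction along good steps. With $\xi_0=\hat\pi_0$, we also have

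$$\|\xi_t-F(\xi_{t-1},z_t)\|\le C\|\hat\pi_{t-1}-\xi_{t-1}\|=o(1).$$

By Lemma 2, $\max_{t\le T}e_t=o(1)$ on $\Omega_T$.

For an observation cube $I$, consider the bilinear form $(f,\psi)\mapsto M\int_I\psi\,d\zeta_f$. By (12) and the product counts, the $j$th sampled point contributes Hilbert–Schmidt norm at most

$$CM|w_{t-1,j}|\sum_{i:Z_i\in I}|\beta_i(X_{t,j})|\le C_m|w_{t-1,j}|\log^2n.$$

Hoeffding's inequality and a union bound over the cubes give

$$\mathbf P'(\text{step }t\text{ is not good})\le CMe^{-c_m\log^2n}\quad\text{on }\Omega_{t-1}\cap\{v_{t-1}\le(\log n)^{-8}\}.\tag{14}$$

**Step 3: two moment recursions.** For $\alpha\in\{1/2,2\}$, the counts and (12) give

$$\sum_ie^{-c\alpha|Z_i-z_t|/h'}\le CL,\qquad\mathbf E'|\beta_i(X_{t,j})|^\alpha\le\frac CN\Big(\frac Nn\Big)^\alpha.$$

On $\Omega_{t-1}$, (12) also gives $|\mathbf E'\Lambda_i|\le C/n$. By independence,

$$\mathbf E'\Lambda_i^2\le C(1+Nv_{t-1})/n^2.$$

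Inserting this in (13) yields

$$\mathbf E[v_t;\Omega_t]\le\frac{C_1}m\,\mathbf E[v_{t-1};\Omega_{t-1}]+\frac{C_1}L.\tag{15}$$

For $W_t=\sum_i|w_{t,i}|^{1/2}$, subadditivity of the square root gives in the same way

$$\mathbf E[W_t;\Omega_t]\le C_2\sqrt m\;\mathbf E[W_{t-1};\Omega_{t-1}].\tag{16}$$

For every $m$ and fixed $t$, (15) gives $\mathbf E[v_t;\Omega_t]=O(1/L)$. Together with (14), this proves accuracy up to every fixed time.

If $m>m_1:=2C_1$, this bound is uniform in $t$. For $T\le L^{1-\gamma}$, Markov's inequality and (14) give

$$\mathbf P(\Omega_T^c)\le CT(\log n)^8/L+o(1)\to0,\qquad\mathbf E\big[\max_{t\le T}v_t;\Omega_T\big]\le CT/L.$$

This proves (i).

Finally, choose $m_0<m_1$ with $C_2\sqrt{m_0}\le1/e$. Let $m<m_0$ and $T=\lceil\log n\rceil$. On $\Omega_T$ the weights sum to $1+o(1)$, so $W_T\ge1/2$. Since $W_0=\sqrt n$, (16) gives

$$\mathbf P(\Omega_T)\le2\sqrt n\,e^{-T}\to0.$$

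With probability tending to one, some step $t\le T$ is therefore not good. By (14), with probability tending to one the first such step has $v_{t-1}>(\log n)^{-8}$. This proves (ii). ∎
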